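# Approximating Random Binary Chain Graph Models: A Sharp Threshold for the Gain over DAGs and Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts of graphical models have been taken as evidence that chain graphs (CGs) fit data better than directed acyclic graphs (DAGs) and undirected graphs (UGs). We determine when this is so, and by how much, for random CG models over $n$ binary variables. We draw an LWF CG model uniformly, which gives edge density $p=1/2$, or with any other fixed edge density $p$. We then draw its log-potentials independently and uniformly from a fixed interval. The resulting distribution has entropy $(h+o(1))n$, where $h$ ranges over $(0,1)$ as the interval varies. We prove that, with probability tending to one, approximating this distribution takes (i) $2^{(h+o(1))n}$ parameters with a DAG or an UG, and (ii) $2^{(\min(h,p)+o(1))n}$ parameters with a CG. Below these exponents the Kullback-Leibler divergence is linear in $n$, and above them it can be made exponentially small. Therefore, CGs save an exponential factor exactly when $h>p$. When $h<p$, a decomposable model exponentially smaller than the generating CG is almost exact.

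## 1 INTRODUCTION

Before learning a graphical model from data, one has to choose a class of graphs. Chain graphs (CGs) contain both directed acyclic graphs (DAGs) and undirected graphs (UGs), but they are harder to learn, so one would like to know what they buy. (Peña 2007) approached this question by sampling CG models uniformly. His estimates indicate that about 96 % of the CG models over 13 nodes are neither DAG models nor UG models, from which he concluded that learning a CG can give a substantially better fit. (Sonntag et al. 2015) extended the estimates. On the theoretical side, (Schmid and Sly 2022) proved that the ratio of DAG models to DAGs has a positive limit, and (Jahn et al. 2025) showed that equivalence classes are large for sparse DAGs.

However, counting models does not measure fit. A CG model that is not a DAG model may still be very close to one. Moreover, the complete graph fits every distribution, so fit must be compared at a given number of parameters. It is known from examples that CGs can be more economical than DAGs and UGs (El-Hay and Friedman 2001). We are not aware of any result that quantifies this for a typical CG model.

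In this paper, we settle the question for binary variables, fixed edge density and random potentials. Let $p$ be the edge density, with $p=1/2$ for the uniform distribution sampled in (Peña 2007), and let $h$ be the entropy per variable. The generating CG has $2^{(p+o(1))n}$ parameters. We show that the best DAG and the best UG need $2^{(h+o(1))n}$ parameters, whereas the best CG needs $2^{(\min(h,p)+o(1))n}$. The lower bounds hold for all graphs and all parameter values, even if these are chosen with full knowledge of the distribution.

Thus, there are two regimes. If the interactions are weak enough that $h>p$, then DAGs and UGs do essentially no better than listing the $2^{hn}$ typical configurations, and CGs do exponentially better. If $h<p$, then no CG improves on a decomposable model by an exponential factor. So the conclusion of (Peña 2007) holds in a strong form in the first regime, and the exponential advantage disappears in the second.

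Section 2 introduces the random model. Section 3 deals with DAGs and UGs, and Section 4 with CGs. Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 PRELIMINARIES

We follow (Frydenberg 1990, Lauritzen 1996) and use the LWF interpretation of CGs. We call undirected edges lines and directed edges arrows. The components of a CG are the connected components of its lines. For a set of nodes $C$, we let $pa(C)$ be the set of nodes that are parents of some node in $C$, and $cp(C)$ the set of nodes that are parents of every node in $C$. Each CG model is represented by a unique largest CG (LCG). An immorality is an induced subgraph $u\to v\leftarrow w$. A CG in which every arrow belongs to an immorality is a LCG (Volf and Studený 1999).

A positive distribution $P$ on $\{0,1\}^n$ satisfies the independencies of a CG $G$ iff it factorizes according to $G$. This means that $P(x)=\prod_K P_K(x)$, where $K$ runs over the components and

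$$P_K(x)=P(x_K\mid x_{pa(K)})=\frac{1}{Z_K(x_{pa(K)})}\exp\sum_{C} f_C(x_C,x_{cp(C)}).\tag{1}$$

Here $C$ runs over the non-empty complete subsets of $K$, and $Z_K$ is the normalizer. We call $f_C$ a *table*. A *row* of $f_C$ consists of its entries for one value of $x_{cp(C)}$, and we say that $x$ *reads* that row.

After absorbing into $Z_K$ the terms that do not involve $x_K$, the exponent in (1) is a unique linear combination of the monomials $\prod_{i\in C\cup A}x_i$ with $A\subseteq cp(C)$. Hence, the number of free parameters, or *dimension*, of $G$ is

$$\dim G=\sum_K\sum_C 2^{|cp(C)|}.$$

This is $\sum_v 2^{|pa(v)|}$ for a DAG, and the number of non-empty complete sets for an UG.

Logarithms are to base 2. We write $H$ for entropy and $D(P\|Q)$ for the Kullback-Leibler divergence, which is the expected log-likelihood lost per observation by using $Q$ instead of $P$. Our $P$ is always positive, so only positive $Q$ need be considered.

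**The random model.** Fix $p\in(0,1)$ and $\theta>0$.

- Draw a LCG $G$ over $n$ labelled nodes with probability proportional to $(p/(1-p))^{e(G)}$, where $e(G)$ is the number of edges. For $p=1/2$, every CG model is equally likely.
- Draw all the entries of all the tables independently and uniformly from $[-\theta,\theta]$, and define $P$ by (1).

We say that an event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$, with $p$ and $\theta$ fixed.

Lemma 1 in the appendix shows that, for each connected UG $\Gamma$ up to isomorphism, $G$ has about $\rho_\Gamma n$ components isomorphic to $\Gamma$. The constants $\rho_\Gamma>0$ depend only on $p$, and $\sum_\Gamma|\Gamma|\rho_\Gamma=1$. Let $h_\Gamma$ be the expected entropy of (1) for such a component at a fixed configuration of its parents. It depends only on $\Gamma$ and $\theta$. Define

$$h=\sum_\Gamma\rho_\Gamma h_\Gamma .$$

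**Proposition 1** *For fixed $p$, $h$ is a continuous and strictly decreasing function of $\theta$, with limit $1$ at $0$ and limit $0$ at infinity. For fixed $p$ and $\theta$, both $H(P)/n\to h$ and $(\log\dim G)/n\to p$ in probability.*

## 3 FIT OF DAG MODELS AND UG MODELS

We first outline our approach. For the lower bound, note that $\log Q$ lies in a linear space of small dimension whenever $Q$ factorizes according to a small DAG or UG. In contrast, $\log P$ contains the terms $\log Z_K$. As noted in (Frey 2003), such a normalizer depends on all the parents of a component. We show that in suitable components it contains an interaction among all the node tables, which jointly read almost all the variables.

We use this interaction to build a weight function $W$ that has more entropy than $P$, but that a small linear space can hardly tell from $P$. This idea rests on the duality between likelihood and entropy (Csiszár 1975). The difficulty is that $\log Q$ can be huge on rare configurations, and that $Q$ may have far more parameters than $P$, which rules out a union bound over $Q$. We overcome it with Lewis weights (Lewis 1978), adapting a projection argument from the theory of $\ell_1$ embeddings (Talagrand 1990, Cohen and Peng 2015).

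For the upper bound, we regard the later variables as a random code for the earlier ones, in the manner of (Shannon 1948). It turns out that slightly more than $hn$ variables determine all the others, except with exponentially small probability.

### 3.1 RESULTS

**Theorem 1** *For all $p$, $\theta$ and $\varepsilon>0$ there is $c>0$ such that the following hold w.h.p.*

*(a) $D(P\|Q)\ge cn$ for every $Q$ that factorizes according to a DAG or an UG of dimension at most $2^{(h-\varepsilon)n}$.*

*(b) $D(P\|Q)\le 2^{-cn}$ for some $Q$ that factorizes according to a decomposable UG, and thus also according to a DAG, of dimension at most $2^{(h+\varepsilon)n}$.*

Part (a) is a special case of a result about arbitrary exponential families.

**Theorem 2** *For all $p$, $\theta$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $\mathcal V$ be a collection of at most $2^{2^{\sqrt n}}$ linear spaces of real functions on $\{0,1\}^n$, each containing the constants and having dimension at most $2^{(h-\varepsilon)n}$. The collection may depend on $G$, but not on the tables. Then, w.h.p., $D(P\|Q)\ge cn$ for every distribution $Q$ such that $\log Q$ belongs to a space in $\mathcal V$.*

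To deduce Theorem 1(a), note that there are at most $3^{n^2}$ DAGs and UGs. For each such graph $G'$, the functions $\log Q$ lie in a space of dimension at most $2\dim G'$ that contains the constants. So Theorem 2 applies with $\varepsilon/2$. In the same way, it applies to all factor graphs with polynomially many factors and total table size at most $2^{(h-\varepsilon)n}$.

Theorem 1 also has a consequence that does not mention the tables.

**Corollary 1** *For all $p$ and $\varepsilon>0$, w.h.p. every DAG or UG whose independencies all hold in $G$ has dimension at least $2^{(1-\varepsilon)n}$.*

Indeed, $P$ factorizes according to any such graph, so it suffices to choose $\theta$ with $h>1-\varepsilon/2$ and apply Theorem 1(a) with $\varepsilon/2$. Thus, almost every CG model has dimension $2^{(1/2+o(1))n}$, while every DAG or UG model containing it has dimension $2^{(1-o(1))n}$.

## 4 FIT OF CG MODELS

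We already have two CGs that fit $P$, namely $G$ itself and the decomposable graph in Theorem 1(b). We show that, to exponential order, no CG is smaller than the better of the two. The reason is that the probability of the parents of a late node is spread over about $2^{\min(h,p)n}$ rows of its table. These rows are independent, so a model with fewer parameters cannot predict them.

### 4.1 RESULTS

**Theorem 3** *Let $\mu=\min(h,p)$. For all $p$, $\theta$ and $\varepsilon>0$ there is $c>0$ such that the following hold w.h.p.*

*(a) $D(P\|Q)\ge cn$ for every $Q$ that factorizes according to a CG of dimension at most $2^{(\mu-\varepsilon)n}$.*

*(b) $D(P\|Q)\le2^{-cn}$ for some $Q$ that factorizes according to a CG of dimension at most $2^{(\mu+\varepsilon)n}$.*

By Proposition 1, there is a unique $\theta^*=\theta^*(p)$ at which $h=p$. Table 1 summarizes Theorems 1 and 3.

Table 1: Exponent $\beta$ such that $2^{(\beta+o(1))n}$ parameters are necessary and sufficient to approximate $P$.

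| INTERACTIONS | DAG | UG | CG |
|---|---|---|---|
| $\theta<\theta^*$, i.e. $h>p$ | $h$ | $h$ | $p$ |
| $\theta\ge\theta^*$, i.e. $h\le p$ | $h$ | $h$ | $h$ |

The ratio $h/p$ is unbounded over the choices of $p$ and $\theta$. Hence, no fixed polynomial in the dimension of a CG suffices to approximate it by a DAG or an UG. The advantage can also be realized from data.

**Corollary 2** *Suppose that $p<\beta<h$, and that we observe $N=\lceil2^{\beta n}\rceil$ independent draws from $P$. There are $c>0$ and an estimator, which knows neither $G$ nor the tables, such that w.h.p. it returns a CG of dimension at most $N$ and a distribution $\hat P$ factorizing according to it with $D(P\|\hat P)\le2^{-cn}$. At the same time, $D(P\|Q)\ge cn$ for every $Q$ that factorizes according to a DAG or an UG of dimension at most $N$.*

## 5 DISCUSSION

We have determined the exponential order of the number of parameters that DAGs, UGs and CGs need to approximate a random binary CG distribution. Whether CGs give an exponential saving depends on a quantity that counts of independence models do not see, namely the entropy. The distribution of $G$ is the same in both rows of Table 1, and yet the saving is exponential in one row and subexponential in the other.

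Our results have several limitations. They are asymptotic, and we have not optimized the constants $c$. They concern fixed edge density, so all the models involved are exponentially large. They measure size by the dimension of a model without hidden variables, and error by $D(P\|Q)$. Finally, the estimator in Corollary 2 is an exhaustive search. It would be interesting to know the counterpart of Table 1 for sparse CGs, and whether the lower bounds also hold in total variation.

## APPENDIX

### A.1 THE SHAPE OF $G$

The first *layer* of a CG is the union of its components without parents. The next layers are obtained by deleting it and repeating. We renumber the nodes layer by layer and component by component, breaking ties by the original labels. We write $[j]$ for the first $j$ nodes, and call $j$ a *cut* if $[j]$ is a union of components. The use of layers and regeneration below follows the treatment of DAGs in (Schmid and Sly 2022).

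**Lemma 1** *There are constants $\rho_\Gamma>0$, depending only on $p$, with $\sum_\Gamma|\Gamma|\rho_\Gamma=1$, such that the following hold almost surely if one $G$ is drawn for each $n$. The error terms are uniform in $j$, $C$ and $\Delta$.*

*(G1) Every layer has $o(n)$ nodes. For each fixed $\Gamma$, the set $[j]$ contains $\rho_\Gamma j+o(n)$ components isomorphic to $\Gamma$.*

*(G2) For each fixed $k$, if $C$ consists of $k$ nodes of one component outside $[j]$, then $|pa(C)\cap[j]|=(1-(1-p)^k)j+o(n)$.*

*(G3) For each fixed $\Gamma$ and $d$, if $\Delta\subseteq[j]$ has $d$ nodes, then $(1-p^{|\Gamma|})^d\rho_\Gamma(n-j)+o(n)$ components $K$ outside $[j]$ are isomorphic to $\Gamma$ and satisfy $cp(K)\cap\Delta=\emptyset$.*

**Proof:** We first draw $G$ from all CGs, with the same weights. A CG is specified by its layers, an UG on each layer, and arrows from earlier to later layers. The only constraint is that each component outside the first layer has a parent in the preceding layer. Given the layers, the possible edges are therefore independent with probability $p$, conditioned on this constraint.

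Let $b!\,w(a,b)$ be the probability that a layer of size $b$ satisfies the constraint after a layer of size $a$, and put $w(\infty,b)=1/b!$. Then $p^b/b!\le w(a,b)\le1/b!$. The probability of the layer sizes $b_1,\dots,b_r$ is proportional to $\prod_i w(b_{i-1},b_i)$, where $b_0=\infty$.

For $z>0$, consider the operator $(T_zu)(a)=\sum_b w(a,b)z^bu(b)$ on bounded sequences. It is compact, and it maps non-zero non-negative sequences to sequences bounded away from zero. By the Krein-Rutman theorem, its spectral radius is an eigenvalue with a positive eigenvector $u$ that is bounded away from zero. The spectral radius is continuous in $z$ and lies between $pz$ and $e^z-1$. Choose $z$ so that it equals one, and put $u(\infty)=\sum_bw(\infty,b)z^bu(b)$. Then

$$\pi(a,b)=w(a,b)z^bu(b)/u(a)$$

is a transition matrix. Up to constant factors, its entries lie between $(pz)^b/b!$ and $z^b/b!$. Also up to constant factors, the law of the layer sizes is that of this Markov chain, started at $\infty$ and conditioned on some partial sum being $n$.

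Run the chain without conditioning, draw the lines of each layer, and split the sequence after every layer of size one. The blocks after the first are independent and identically distributed. The number of nodes in any block has an exponential tail, because $\inf_a\pi(a,1)>0$ and $\pi(a,b)=O(z^b/b!)$. Let $\rho_\Gamma$ be the expected number of components isomorphic to $\Gamma$ in such a block, divided by its expected number of nodes. These constants are positive and satisfy $\sum_\Gamma|\Gamma|\rho_\Gamma=1$.

By Cramér's theorem, for each fixed $\eta>0$, an error larger than $\eta n$ in (G1) has probability $2^{-\Omega(n)}$. By the renewal theorem, the event that some partial sum is $n$ has probability bounded away from zero. So the same bound holds for the random CG.

Given the layers and lines, the arrows between non-consecutive layers are independent with probability $p$. In (G2) and (G3), all other arrows concern at most two layers. Hoeffding's inequality and a union bound over the polynomially many choices of $j$, $C$ and $\Delta$ give the same bound $2^{-\Omega(n)}$ for these two properties.

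It remains to condition on being a LCG. Let $r=\lceil A\log n\rceil$ for a large constant $A$. With probability $2^{-O(\log^2n)}$, the first layer has $r$ nodes and no lines. Condition on this and on everything except the arrows leaving the first layer. Those arrows are independent with probability $p$, conditioned on an event of probability at least $1-n(1-p)^r\ge1/2$.

Fix distinct nodes $u$ and $v$, with $v$ outside the first layer. The probability that no node of the first layer other than $u$ is both a parent of $v$ and non-adjacent to $u$ is at most $2(1-p(1-p))^{r-1}$. For large $A$, a union bound shows that with probability at least $1/2$ every arrow belongs to an immorality. Thus the random CG is a LCG with probability at least $2^{-O(\log^2n)}$.

Conditioning on this event preserves the bounds $2^{-\Omega(n)}$, and the Borel-Cantelli lemma finishes the proof. □

From now on, we fix a sequence of graphs satisfying Lemma 1, so that only the tables are random. This suffices by dominated convergence, since the constants $c$ below depend only on $p$, $\theta$ and the fixed exponents in the statements. We often use the following consequence of (G1): for every $\delta>0$ there is $R$ such that, for large $n$, the components with more than $R$ nodes cover at most $\delta n$ nodes.

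### A.2 ENTROPY AND COLLISIONS

An *averaged* probability is taken over both the tables and the draws from $P$. For fixed $x$, the rows read by $x$ are independent, and their law does not depend on $x$. Flipping the value of a node of $K$ only permutes the entries within these rows. Therefore,

$$\mathbb E\,P_K(x)=2^{-|K|}.\tag{2}$$

Call $x$ *$\delta$-typical* if $|-\log P(x_{[j]})-hj|\le\delta n$ for every cut $j$.

**Lemma 2** *For fixed $\delta>0$, a draw $X$ from $P$ fails to be $\delta$-typical with averaged probability $2^{-\Omega(n)}$.*

**Proof:** Under the averaged law, the variables $\ell_K=-\log P_K(X)$ are independent. Indeed, for any functions $\phi_K$,

$$\mathbb E\prod_K\phi_K(\ell_K)=\sum_x\prod_K\mathbb E\big[P_K(x)\,\phi_K(-\log P_K(x))\big],$$

and the factor for $K$ depends on $x$ only through $x_K$. If $K$ is isomorphic to $\Gamma$, then $\ell_K$ has mean $h_\Gamma\le|K|$. By (G1), the means within $[j]$ add up to $hj+o(n)$.

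Choose $R$ so that the components with more than $R$ nodes cover at most $\delta n/4$ nodes. For these, $\ell_K\ge0$ and $\mathbb E\,2^{\ell_K}=2^{|K|}$. So their total contribution exceeds $\delta n/2$ with probability at most $2^{-\delta n/4}$. The other variables $\ell_K$ are uniformly bounded, and Hoeffding's inequality applies to them. A union bound over $j$ finishes the proof. □

By Markov's inequality, w.h.p. the configurations that are not $\delta$-typical have $P$-probability $2^{-\Omega(n)}$.

**Proof of Proposition 1:** The last remark, for every $\delta$, gives $H(P)/n\to h$. By (G1) and (G2), components have $o(n)$ nodes, and the largest number of parents of a node is $pn+o(n)$. Hence $\dim G=2^{pn+o(n)}$.

Write the entries of the tables as $\theta$ times uniform variables on $[-1,1]$. Almost surely, the exponent in (1) takes distinct values at distinct $x_K$. The entropy of (1) is then continuous and strictly decreasing in $\theta$, from $|K|$ to $0$. The claims about $h$ follow by dominated convergence. □

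**Lemma 3** *For every $\delta>0$ there is $d$ such that the following holds for large $n$. Let $j$ be a cut, let $u,u'$ be configurations of $[j]$ that differ in at least $d$ nodes, and let $S$ be a set of nodes outside $[j]$. Draw $X$ and $X'$ independently from $P(\cdot\mid u)$ and $P(\cdot\mid u')$. Averaged over the tables of the components outside $[j]$, the probability that $X_S=X'_S$ is at most $2^{-|S|+\delta n}$.*

**Proof:** Call a component $K$ outside $[j]$ *fresh* if $u$ and $u'$ differ at a node of $cp(K)$. Choose first $R$ and then $d$ large. By (G1) and (G3), the components outside $[j]$ that are not fresh cover at most $\delta n$ nodes.

Generate the tables and the two draws component by component. In a fresh component, the draws read different rows of every table. By (2), $X_K$ and $X'_K$ are then independent and uniform given the past. So they agree on $S\cap K$ with probability $2^{-|S\cap K|}$. Multiplying over the fresh components proves the lemma. □

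### A.3 PROOF OF THEOREM 2

We may assume $\varepsilon<h$. Let $\delta=\varepsilon/10$, and fix $k\ge1$ with $(1-p)^{k+1}\le\delta$. A *star* is a component whose lines join a centre $0$ to leaves $1,\dots,k$.

**Step 1: Perturbing one star.** In a star $K$, a configuration reads a row $f_i=(f_i(0),f_i(1))$ for each node $i$, and a row $e_i$ for each line $0-i$. Write $e=(e_1,\dots,e_k)$ and $A_i(a)=\sum_b\exp(f_i(b)+e_i(a,b))$. Then

$$\ln Z_K=f_0(0)+\sum_{i=1}^k\ln A_i(0)+L(s_0+\dots+s_k),$$

where $L(s)=\ln(1+\exp s)$, $s_0=f_0(1)-f_0(0)$, and $s_i=\ln(A_i(1)/A_i(0))$ for $i\ge1$. Consequently,

$$\frac{\partial^{k+1}\ln Z_K}{\partial f_0(1)\cdots\partial f_k(1)}=L^{(k+1)}(s_0+\dots+s_k)\prod_{i=1}^k\frac{\partial s_i}{\partial f_i(1)}.$$

The $i$-th factor of the product is non-zero whenever $e_i(0,0)+e_i(1,1)\ne e_i(0,1)+e_i(1,0)$. Since $L$ is analytic and not a polynomial, $L^{(k+1)}$ has isolated zeros. Hence the derivative is non-zero at some interior point of the range of the rows.

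Take smooth non-negative bump functions of $e$ and of each $f_i$, supported close enough to this point. Let $\chi$ be the first bump, and let $\varphi_i$ be the derivative of the bump of $f_i$ with respect to $f_i(1)$. Each $\varphi_i(f_i)$ has mean zero. Put

$$g=\chi(e)\prod_{i=0}^k\varphi_i(f_i).$$

Integration by parts gives $\mathbb E[g\log Z_K]\ne0$. After rescaling, and changing the sign of $\chi$ if necessary, we have $|\chi|\le1$, $|\varphi_i|\le1$ and $\mathbb E[g\log Z_K]>0$.

Let $\omega\in(0,1/2)$ be a constant with $\omega\le P_K\le1-\omega$ for all stars. For $0<t\le\omega/2$, put $W_K=P_K+tg$. Then $\omega/2\le W_K\le1$ and $\mathbb E\,W_K=2^{-|K|}$.

Because $g$ has at least two independent factors of mean zero, it is uncorrelated with every single table entry. So (1) gives

$$\frac{d}{dt}\Big|_{t=0}\Big(-\mathbb E\sum_{x_K}W_K\log W_K\Big)=2^{k+1}\,\mathbb E[g\log Z_K]>0.$$

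Fix $t$ so that $-\mathbb E\sum_{x_K}W_K\log W_K$ exceeds its value at $t=0$ by a constant $\eta>0$.

**Step 2: A competitor with more entropy.** By (G1), for a small constant $\sigma>0$ with $\omega^\sigma\ge2^{-\delta}$, we can select $\lfloor\sigma n\rfloor$ stars among the last $\delta n$ nodes. By (G2), every selected star satisfies

$$n-|pa(K)|\le2\delta n+o(n).\tag{3}$$

Let $B(x)$ be the product of $P_K(x)$ over the components that are not selected. With products over the selected stars, we have $P=B\prod P_K$, and we define $W=B\prod W_K$. Note that

$$B\le2^{\delta n}P.\tag{4}$$

The function $W$ is positive but need not sum to one. For a set of configurations $\mathcal A$, write $W(\mathcal A)=\sum_{x\in\mathcal A}W(x)$.

Since $\mathbb E\,W(x)=2^{-n}$, weighting by $W(x)$ defines a probability law on pairs of tables and configurations. The proof of Lemma 2 applies to this law, with the mean for each selected star increased by $\eta$. Put $c=\sigma\eta/4$. Then $-\log W$ is exponentially concentrated around $(h+4c)n$ under this law. By Markov's inequality, w.h.p.

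$$W\{x:W(x)>2^{-(h+3c)n}\}=o(1).\tag{5}$$

**Step 3: A reproducing kernel.** Condition on the tables that do not belong to selected stars, which fixes $B$. We use the following result (Lewis 1978, Cohen and Peng 2015). If finitely many non-zero vectors $a_x$ span $\mathbb R^m$, then there are weights $\lambda_x>0$ such that

$$M=\sum_x\frac{a_xa_x^\top}{\lambda_x}\qquad\text{satisfies}\qquad a_x^\top M^{-1}a_x=\lambda_x^2\quad\text{for all }x.$$

Taking a trace shows that $\sum_x\lambda_x=m$.

Fix $V\in\mathcal V$ with basis $F_1,\dots,F_m$, and apply this result to $a_x=B(x)(F_1(x),\dots,F_m(x))^\top$. These vectors are non-zero because $V$ contains the constants. Put $\kappa(x,y)=a_x^\top M^{-1}a_y/\lambda_y$. The definition of $M$ gives

$$B(x)F(x)=\sum_y\kappa(x,y)B(y)F(y)\quad\text{for all }F\in V,\tag{6}$$

and also $\sum_x\kappa(x,y)^2/\lambda_x=1$ for all $y$.

Let $\tau=2^{-\varepsilon n/2}$ and $\mathcal E=\{x:\lambda_x>\tau\}$. Then

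$$|\mathcal E|\le2^{(h-\varepsilon/2)n}\qquad\text{and}\qquad\sum_{x\notin\mathcal E}\kappa(x,y)^2\le\tau.\tag{7}$$

Neither $\mathcal E$ nor $\kappa$ depends on the tables of the selected stars.

**Step 4: The space $V$ cannot tell $W$ from $P$.** Let $\xi=(W-P)/B$. Replacing the factors $P_K$ by $W_K$ one at a time gives

$$\xi(x)=\sum_{K\text{ selected}}b_K(x)\prod_{i=0}^k\varphi_i(f_{K,i}(x)).$$

Here $f_{K,i}(x)$ is the row read by $x$ in the table of node $i$ of $K$. Moreover, $|b_K|\le1$, and $b_K$ does not depend on the node tables of $K$.

Fix $y$ and $K$, and condition on all the tables except the node tables of $K$. Consider

$$Y=\sum_{x\notin\mathcal E}\kappa(x,y)\,b_K(x)\prod_{i=0}^k\varphi_i(f_{K,i}(x)).$$

This is a multilinear polynomial of degree $k+1$ in independent variables of mean zero with values in $[-1,1]$, one variable per row. Two configurations contribute to the same monomial iff they agree on $pa(K)$. By the Cauchy-Schwarz inequality, (3) and (7), the sum of the squared coefficients is at most $2^{2\delta n+o(n)}\tau$.

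The hypercontractive inequality (Bonami 1970) states that, for $q\ge2$, a multilinear polynomial of degree $k+1$ in independent uniform signs has $L^q$ norm at most $q^{(k+1)/2}$ times the Euclidean norm of its coefficients. The same bound holds for $Y$ by Jensen's inequality, since each of its variables is the conditional expectation of a uniform sign.

Take $q=2^{\sqrt n}+3n$, so that $q^{(k+1)/2}=2^{o(n)}$. With probability at least $1-2^{-q}$, the value $|Y|$ is at most twice its $L^q$ norm. A union bound over $V$, $y$ and $K$ shows that, w.h.p., for all $V\in\mathcal V$,

$$\max_y\Big|\sum_{x\notin\mathcal E}\xi(x)\kappa(x,y)\Big|\le2^{\delta n-\varepsilon n/4+o(n)}.$$

Combining this with (6) and (4), we obtain for all $F\in V$ that

$$\Big|\sum_{x\notin\mathcal E}(W(x)-P(x))F(x)\Big|\le2^{-\varepsilon n/20+o(n)}\sum_yP(y)|F(y)|.\tag{8}$$

**Step 5: Conclusion.** Every $\delta$-typical configuration has probability at most $2^{-(h-\delta)n}$. So (7) and Lemma 2 give $P(\mathcal E)=o(1)$ w.h.p., uniformly in $V$. Applying (8) to $F=1$ shows that the complement of $\mathcal E$ has $W$-mass $1-o(1)$.

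Now let $\log Q\in V$, and put $F=-\log Q\ge0$. Fewer than $2^{(h+2c)n}$ configurations satisfy $F(x)<(h+2c)n$. By (5), they have $W$-mass $o(1)$. Thus

$$\sum_{x\notin\mathcal E}W(x)F(x)\ge(1-o(1))(h+2c)n.$$

By (8) and $F\ge0$, the left-hand side is at most $(1+o(1))\sum_xP(x)F(x)$. Therefore,

$$D(P\|Q)=\sum_xP(x)F(x)-H(P)\ge(2c-o(1))n,$$

uniformly in $V$ and $Q$. □

### A.4 PROOF OF THEOREM 1(b)

Choose $\delta>0$ with $4\delta\le\varepsilon$ and $h+3\delta<1$, and take $d$ from Lemma 3. Let $m$ be a cut such that the set $S$ of nodes outside $[m]$ has size $(h+3\delta)n+o(n)$. Write $x=(u,y)$, where $u=x_{[m]}$ and $y=x_S$.

Given $y$, guess $u$ by maximizing $P(u,y)$. A wrong guess implies one of the following three events.

1. $P(u,y)<2^{-(h+\delta)n}$. This has averaged probability $2^{-\Omega(n)}$ by Lemma 2.

2. $P(u',y)\ge2^{-(h+\delta)n}$ for some $u'$ that differs from $u$ in at least $d$ nodes. Summing over such pairs, the averaged probability is at most
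$$2^{(h+\delta)n}\,\mathbb E\sum_{u,u'}P(u)P(u')\sum_yP(y\mid u)P(y\mid u').$$
By Lemma 3, this is at most $2^{(h+\delta)n-|S|+\delta n}=2^{-\delta n+o(n)}$.

3. $P(u',y)\ge P(u,y)$ for some $u'\ne u$ that differs from $u$ in fewer than $d$ nodes. Summing over such pairs, the averaged probability is at most
$$\mathbb E\sum_{u,u'}\sqrt{P(u)P(u')}\sum_y\sqrt{P(y\mid u)P(y\mid u')}.$$

To bound the third expression, average the inner sum over the tables in $S$, and sum out the components from last to first. Each component contributes a factor of at most one. A single-node component with a parent at which $u$ and $u'$ differ reads two independent rows, so it contributes a constant factor smaller than one. By (G1) and (G3), there are $\Omega(n)$ such components. Since $\sum_{u,u'}\sqrt{P(u)P(u')}\le n^d$, the third event also has averaged probability $2^{-\Omega(n)}$.

By Markov's inequality, w.h.p. the guess is wrong with $P$-probability $2^{-\Omega(n)}$. Fano's inequality then gives $H(X_i\mid X_S)=2^{-\Omega(n)}$ for all $i\le m$. Define

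$$Q(x)=P(x_S)\prod_{i\le m}P(x_i\mid x_S).$$

Then $D(P\|Q)\le\sum_{i\le m}H(X_i\mid X_S)=2^{-\Omega(n)}$.

The distribution $Q$ factorizes according to the UG in which $S$ is complete and every other node is adjacent exactly to $S$. This UG is decomposable. Both it and its equivalent DAGs have dimension $(m+1)2^{|S|}-1\le2^{(h+\varepsilon)n}$. □

### A.5 PROOF OF THEOREM 3

Part (b) follows by taking $Q=P$ if $p\le h$, and from Theorem 1(b) otherwise. For part (a), assume $\varepsilon<\mu$, let $\delta=\varepsilon/5$, and take $d$ from Lemma 3.

**Step 1: A finite set of candidates.** Let $Q$ factorize according to a CG of dimension at most $2^{(\mu-\varepsilon)n}$. We may assume that $D(P\|Q)\le n$. Then $-\log Q(x)\le2n/P(x)$ for all $x$. Since the components of $G$ have $o(n)$ nodes, $-\log P(x)\le2^{o(n)}$ for all values of the tables. So $-\log Q(x)\le2^{2^{o(n)}}$.

The same bound holds for the negative logarithms of the conditional factors of $Q$. By Möbius inversion, the monomial coefficients of these factors (Section 2) have absolute value at most $2^{2^{o(n)}}$. Rounding them to multiples of $4^{-n}$ changes $\log Q$ by at most one.

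The rounded distributions belong to a set $\mathcal Q$ that does not depend on the tables and satisfies

$$\log|\mathcal Q|\le2^{(\mu-\varepsilon)n+o(n)}.$$

It suffices to prove a linear lower bound for all $Q\in\mathcal Q$.

**Step 2: Late nodes read many rows.** Call a node $v$ *late* if it is a component by itself and lies among the last $\delta n$ nodes. By (G1), there are $\Omega(n)$ late nodes.

Fix a late node $v$. For a configuration $x$ of $[v-1]$, let $a(x)=P(x)$ if the inequalities defining $\delta$-typicality hold at all cuts up to $v-1$, and let $a(x)=0$ otherwise. Let $A(z)$ be the sum of $a(x)$ over the $x$ with $x_{pa(v)}=z$. Then $\sum_zA(z)^2$ is the probability that two independent draws both satisfy these inequalities and agree on $pa(v)$.

Classify the pair of draws by the last cut $i\le v-1$ such that they differ in fewer than $d$ nodes of $[i]$. For any tables, the probability that they are this close on $[i]$, and that the first satisfies the inequality at $i$, is at most $n^d2^{-hi+\delta n}$.

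If $i<v-1$, then the next cut is $j=i+o(n)$, and the draws differ in at least $d$ nodes of $[j]$. By (G2), $v$ has $p(v-i)+o(n)$ parents outside $[j]$. Lemma 3 bounds the averaged conditional probability of agreement on these parents. Altogether,

$$\mathbb E\sum_zA(z)^2\le\sum_i2^{-hi-p(v-i)+2\delta n+o(n)}\le2^{-(\mu-3\delta)n+o(n)}.$$

By Markov's inequality and Lemma 2, w.h.p. every late node satisfies

$$\sum_zA(z)\ge\frac12\qquad\text{and}\qquad\sum_zA(z)^2\le2^{-(\mu-4\delta)n}.\tag{9}$$

**Step 3: No candidate predicts these rows.** Fix $Q\in\mathcal Q$. The chain rule in the order of the components of $G$, together with Pinsker's inequality, gives $D(P\|Q)\ge\sum_{v\text{ late}}J_v$, where

$$J_v=\sum_xa(x)\big(P(X_v=1\mid x_{pa(v)})-Q(X_v=1\mid x)\big)^2 .$$

Condition on the tables before $v$, and suppose that (9) holds for $v$. Group the terms of $J_v$ by $z=x_{pa(v)}$. The groups are independent, because they depend on different rows. The group of $z$ lies in $[0,A(z)]$ and has mean at least $\nu A(z)$, where $\nu>0$ is the variance of $P(X_v=1\mid z)$ and depends only on $\theta$. Hoeffding's inequality gives

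$$\Pr(J_v<\nu/4)\le\exp\big(-\nu^22^{(\mu-4\delta)n}/8\big).$$

Since $4\delta<\varepsilon$, this allows a union bound over $\mathcal Q$ and the late nodes. So, w.h.p., every $Q\in\mathcal Q$ has $J_v\ge\nu/4$ for all late $v$, and hence $D(P\|Q)=\Omega(n)$. □

### A.6 PROOF OF COROLLARY 2

The claim about DAGs and UGs follows from Theorem 1(a). For the estimator, put $\delta=(\beta-p)/9$. Let $\mathcal Q$ consist of the distributions (1) for which components have at most $\delta n$ nodes, nodes have at most $(p+\delta)n$ parents, and all table entries are multiples of $8^{-n}$ in $[-n,n]$.

For large $n$, each such model has at most $2^{(p+3\delta)n}\le N$ entries. Hence $\log|\mathcal Q|\le2^{(p+4\delta)n}$. Moreover, $0\le-\log Q\le2^{2\delta n}$ for all $Q\in\mathcal Q$. By (G1) and (G2), rounding the tables of $P$ gives a member of $\mathcal Q$ whose divergence from $P$ is $2^{-\Omega(n)}$.

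Let $\hat P$ maximize the likelihood over $\mathcal Q$. By Hoeffding's inequality and a union bound, w.h.p. the average log-likelihood of every $Q\in\mathcal Q$ differs from its expectation by

$$O\Big(2^{2\delta n}\sqrt{2^{(p+4\delta)n}/N}\Big)=O(2^{-\delta n/2}).$$

Therefore, $D(P\|\hat P)=2^{-\Omega(n)}$. □

## References

Bonami, A.: Étude des Coefficients de Fourier des Fonctions de $L^p(G)$. Annales de l'Institut Fourier 20 (1970) 335-402.

Cohen, M. B. and Peng, R.: $\ell_p$ Row Sampling by Lewis Weights. In Proceedings of the 47th ACM Symposium on Theory of Computing (2015) 183-192.

Csiszár, I.: I-Divergence Geometry of Probability Distributions and Minimization Problems. The Annals of Probability 3 (1975) 146-158.

El-Hay, T. and Friedman, N.: Incorporating Expressive Graphical Models in Variational Approximations: Chain-Graphs and Hidden Variables. In Proceedings of the Conference on Uncertainty in Artificial Intelligence (2001). arXiv:1301.2268.

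Frey, B. J.: Extending Factor Graphs so as to Unify Directed and Undirected Graphical Models. In Proceedings of the Conference on Uncertainty in Artificial Intelligence (2003). arXiv:1212.2486.

Frydenberg, M.: The Chain Graph Markov Property. Scandinavian Journal of Statistics 17 (1990) 333-353.

Jahn, E., Eberhardt, F. and Schulman, L. J.: Lower Bounds on the Size of Markov Equivalence Classes. In Proceedings of the Conference on Uncertainty in Artificial Intelligence (2025). arXiv:2506.20933.

Lauritzen, S. L.: Graphical Models. Oxford University Press (1996).

Lewis, D. R.: Finite Dimensional Subspaces of $L_p$. Studia Mathematica 63 (1978) 207-212.

Peña, J. M.: Approximate Counting of Graphical Models Via MCMC. In Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics (2007) 355-362.

Schmid, D. and Sly, A.: On the Number and Size of Markov Equivalence Classes of Random Directed Acyclic Graphs. arXiv:2209.04395 (2022).

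Shannon, C. E.: A Mathematical Theory of Communication. Bell System Technical Journal 27 (1948) 379-423 and 623-656.

Sonntag, D., Peña, J. M. and Gómez-Olmedo, M.: Approximate Counting of Graphical Models Via MCMC Revisited. International Journal of Intelligent Systems 30 (2015) 384-420.

Talagrand, M.: Embedding Subspaces of $L_1$ into $\ell_1^N$. Proceedings of the American Mathematical Society 108 (1990) 363-369.

Volf, M. and Studený, M.: A Graphical Characterization of the Largest Chain Graphs. International Journal of Approximate Reasoning 20 (1999) 209-236.
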